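# The Maximal Learning Rate of the UV Model on Several Examples: Divergence, Control of Chaos, and a $\kappa^{3/2}$ Law at Width One

Claude

*Autonomous unpublished manuscript*

## Abstract

A 2-layer linear network (UV model) trained by gradient descent on one example has two critical learning rates. Above $\eta_c$ every minimum is unstable, and above $\eta_{\rm upper}=2\eta_c$ training diverges. We ask how far apart these thresholds can be with several examples, defining $\eta_{\rm upper}$ as the supremum of the learning rates at which a positive-measure set of initializations stays bounded. For scalar output, MSE loss and hidden width one, we prove that the largest ratio $\eta_{\rm upper}/\eta_c$ over datasets with condition number at most $\kappa$ is of order $\kappa^{3/2}$. In this setting, our analysis gives (i) divergence from almost every initialization above $10^7\kappa^{3/2}\eta_c$, in every dimension, and (ii) tuned three-example datasets with a superstable cycle at $(\frac12-o(1))\kappa^{3/2}\eta_c$ or beyond. On these cycles the sharpness exceeds $2/\eta$ by a large factor at every step. Finally, we show that two examples already give ratios of order $\sqrt\kappa$, in one construction with a basin that does not shrink as $\kappa$ grows, and in another at every width.

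## 1 Introduction

Gradient descent (GD) need not diverge when its learning rate $\eta$ is too large for it to settle in a minimum. The top eigenvalue $\lambda^H$ of the loss Hessian, called the sharpness, can oscillate around $2/\eta$, a behavior known as the edge of stability (EoS) (Cohen et al., 2021).

Kalra, He & Barkeshli (2025) reproduce this behavior in the UV model trained on a single example. All minima lose stability at a learning rate $\eta_c$, a period-doubling route to chaos follows, and the bifurcation diagram ends at $\eta_{\rm upper}=2\eta_c$. They locate this endpoint from the fixed points of the dynamics, since it is where the origin turns from a saddle into a repeller (their Appendix C.4).

Like $\eta_c$, the threshold $\eta_{\rm upper}$ depends on the data and not on the initialization. Unlike $\eta_c$, it is a global property of a chaotic map. This raises a question: *is the factor $2$ universal, and if not, how large can $\eta_{\rm upper}/\eta_c$ be?*

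**Our Contributions.** We answer this question up to constants for the width-one UV model with scalar output and MSE loss. Let $\kappa$ be the condition number of the input covariance.

In Section 4, we prove that almost every initialization diverges once $\eta\ge10^7\kappa^{3/2}\eta_c$, for any number of examples and any input dimension.

In Section 5.1, we show that the exponent is attained. At any sufficiently large learning rate, a single example can be supplemented by two tuned examples so that GD acquires a superstable cycle. The added examples make the minima sharper, yet they act as feedback controllers for the chaotic dynamics of the first.

In Section 5.2, we give two simpler constructions with ratio of order $\sqrt\kappa$. The first, at width one, has a basin and a learning rate window independent of $\kappa$. The second works at every width. We do not prove an upper bound for widths above one.

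**Related Works.** Lewkowycz et al. (2020) found that the wide UV model diverges above roughly $4/\lambda_0$, a threshold set by the initial sharpness $\lambda_0$. For one example, the global dynamics is now well understood. Chen et al. (2023) classify the phases of the underlying cubic map, and Liang & Montúfar (2025) describe the convergence region. Balasubramanian (2026) determines the transverse stability of the invariant curves for $\eta<2\eta_c$.

Periodic orbits in matrix factorization are studied by Chen & Bruna (2023), Ghosh et al. (2025), Moon (2026) and Hofmann (2026). For more general losses, MacDonald et al. (2025), MacDonald & Vidal (2026) and Litman (2026) obtain period-two orbits slightly above the stability threshold.

The width-one model on general data is the minimalist model of Yoo, Song & Yun (2025). Their work, Marion & Chizat (2024) and the preprint *Minimal Sharpness of Linear Networks* (2026) analyze the sharpness of minima, which determines $\eta_c$. We are not aware of an earlier bound on $\eta_{\rm upper}$ for general data, or of attractors of this model at arbitrarily large multiples of $\eta_c$.

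Our lower bound borrows the idea of stabilizing a cycle of a chaotic system by weak feedback (Ott et al., 1990), in its pole-placement form (Romeiras et al., 1992). Here the feedback comes from training examples, and the optimizer is unchanged.

## 2 Notations and Preliminaries

**Cycles and Multipliers:** The multipliers of a period-$k$ cycle of a map $F$ are the eigenvalues of the Jacobian of $F^k$ at a point of the cycle. If they lie inside the unit circle, the cycle attracts an open set and persists under small changes of $F$. The cycle is *superstable* if they all vanish.

**UV Model:** The network is $f(x)=v^TUx$, with $v\in\mathbb R^n$ and $U\in\mathbb R^{n\times d}$, and the loss is $L=\frac12\|XU^Tv-y\|^2$. Constant prefactors can be absorbed into $X$ and $\eta$. We restrict to the span of the inputs, outside of which $U$ does not move. Then $\Sigma=X^TX$ is positive definite, with condition number $\kappa=\sigma_{\max}/\sigma_{\min}$. We write
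$$b=X^Ty,\qquad w=\Sigma^{-1}b,\qquad Y=\sqrt{w^T\Sigma w},$$
and assume $b\neq0$ throughout. At width $n=1$ the parameters are $\theta=(u,v)\in\mathbb R^d\times\mathbb R$, and GD is the map
$$F(u,v)=(u-\eta ve,\ v-\eta\,u\cdot e),\qquad e=v\Sigma u-b.\tag{1}$$

**Critical Learning Rates:** Let $\lambda_{\min}$ be the smallest sharpness of a global minimum, and let $\eta_c=2/\lambda_{\min}$. The sharpness of a minimum is the top eigenvalue of $\Sigma^{1/2}(\|v\|^2I+U^TU)\Sigma^{1/2}$. There $U^TU\succeq ww^T/\|v\|^2$, with equality for $U=vw^T/\|v\|^2$. Optimizing over $\|v\|$ gives $\sqrt{\sigma_{\max}}\,Y\le\lambda_{\min}\le2\sqrt{\sigma_{\max}}\,Y$ at every width (cf. Yoo et al., 2025). Hence
$$\tfrac12\,\eta\sqrt{\sigma_{\max}}\,Y\ \le\ \eta/\eta_c\ \le\ \eta\sqrt{\sigma_{\max}}\,Y.\tag{2}$$

We define $\eta_{\rm upper}$ as the supremum of all $\eta$ for which the initializations with bounded trajectories have positive Lebesgue measure.

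**Rescaling:** The substitution $\theta\mapsto c\theta$ turns GD with $(\eta,\Sigma,b)$ into GD with $(1,\eta\Sigma/c^2,\eta b)$. It preserves $\kappa$, $\eta/\eta_c$ and $\eta\lambda^H$.

## 3 Review of the Single-Example Model

For one example, we rescale to $\eta=1$, $\Sigma=1$ and $b=\mu$, where $\mu$ is the original ratio $\eta/\eta_c$. The EoS manifold of Kalra et al. is the invariant line $u=v=s$. On it, GD reduces to
$$\phi(s)=s(1+\mu-s^2)=s(1-r),\qquad r=s^2-\mu.$$
Their fixed points I, II and IV appear here as the minimum $s^2=\mu$, the origin $s=0$, and the sign-flipping orbit $s^2=\mu+2$.

The perturbations $p_1=\delta v+\delta u$ along the line and $p_2=\delta v-\delta u$ across it are multiplied in one step by
$$a_1=1+\mu-3s^2,\qquad a_2=1-\mu+s^2=1+r.\tag{3}$$

For $\mu>2$, the map $\phi$ covers the interval $[-\sqrt{\mu+2},\sqrt{\mu+2}]$ three times. Infinitely many unstable cycles therefore survive above $2\eta_c$, which is why our definition of $\eta_{\rm upper}$ ignores null sets. These cycles are the starting point of Section 5.

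## 4 Understanding Divergence at Large Learning Rates

With several examples, it is not evident that $\eta_{\rm upper}$ is finite. The Jacobian of $F$ is singular on a hypersurface, and one pass near it can cancel any amount of earlier expansion in some direction.

**Result 1.** *For the width-one UV model on any dataset with $b\ne0$, if*
$$\eta\ge10^7\kappa^{3/2}\eta_c,$$
*then $\|\theta_t\|\to\infty$ for Lebesgue-almost every initialization.*

The proof (Appendix A) divides parameter space into three regions.

(R1) *Outer region:* Outside an explicit ball, a function built from the weight norm and the layer imbalance increases along trajectories. A trajectory that reaches this region either diverges or approaches the unstable fixed points.

(R2) *Inner region near the saddles:* Here $v$ is so small that $v^2\Sigma\ll I$. The map is injective and expands a suitably weighted volume.

(R3) *Inner region near the minima:* Here $v^2\Sigma\gg I$. The map is at most $(4d+1)$-to-one and expands the same volume by a much larger factor.

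The hypothesis on $\eta$ forces every trajectory that stays in the ball to remain in (R2) and (R3). Such trajectories avoid the singular hypersurface, and volume expansion shows that they form a null set.

## 5 Understanding Stable Cycles Far Above $2\eta_c$

### 5.1 Training Examples as Feedback Controllers

**Result 2.** *Fix an odd $k\ge9$. For every sufficiently large $\eta$, there is a dataset of three orthogonal examples on which the width-one UV model has a superstable cycle of period $k$. As $\eta\to\infty$:*

*(i) The first example has $\|x\|=y=1$. The other two have $\|x\|^2=(1+o(1))\eta$ and labels $o(1)$.*

*(ii) $\kappa=(1+o(1))\eta$ and $\eta/\eta_c\ge(\frac12-o(1))\kappa^{3/2}$.*

*(iii) $\eta\lambda^H\ge(1-o(1))\kappa$ at every step of the cycle.*

*(iv) At $k-2$ of the $k$ steps, the loss is $O(\kappa^{-2})$ times the loss at the origin.*

By Result 1, the first example alone diverges almost surely at this learning rate. The proof of Result 2 is in Appendix B, and we outline the mechanism here.

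**Reset and Feedback:** Consider a cycle of $\phi$ that lingers at the minimum and occasionally visits the origin, where $v^2\approx1/\mu$. The weight $z$ attached to an extra example of squared norm $\sigma$ is multiplied by $1-\sigma v^2$ in each step. If $\sigma\approx\mu$, this weight is reset at the origin and grows by a factor of about $\mu^2$ per step elsewhere.

An error in $v$ spoils the reset and is thereby recorded in $z$. The record grows faster than the error itself, and it acts back on $v$ one period later. Two extra examples supply four parameters, their norms and labels, and these suffice to set all four multipliers to zero.

**Origin of the Exponent:** The learning rate is $\mu\approx\kappa$ times the threshold of the first example. The extra examples lower $\eta_c$ by a further factor of order $\sqrt\kappa$. Combining Results 1 and 2 gives the following.

**Corollary 5.1.** *Let $\mathcal R(\kappa)$ be the supremum of $\eta_{\rm upper}/\eta_c$ for the width-one UV model, over datasets with $b\neq0$ and condition number at most $\kappa$. As $\kappa\to\infty$,*
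$$\left(\tfrac12-o(1)\right)\kappa^{3/2}\le\mathcal R(\kappa)\le10^7\kappa^{3/2}.$$

The fixed-point criterion for $\eta_{\rm upper}$ also fails to generalize. The origin loses its last contracting direction at $\eta\|b\|=2$, whereas the cycles above have $\eta\|b\|\approx\kappa$.

### 5.2 Large Basins and Arbitrary Width

The cycles of Result 2 persist for an open set of datasets and learning rates. However, we expect this set, and the basin, to shrink rapidly with $\kappa$. A smaller ratio can be reached without such shrinkage.

**Result 3.** *There are $b_2>0$, an open ball $B\subset\mathbb R^3$ and an open interval $J\ni1$ with the following property. For all large $\kappa$ and all $\eta\in J$, the width-one UV model with*
$$\Sigma=\mathrm{diag}(1,1/\kappa),\qquad b=(11/6,\ b_2)$$
*has an attracting period-four cycle whose basin contains $B$. Moreover, $\eta/\eta_c\ge\frac12\eta\, b_2\sqrt\kappa$.*

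This cycle continues the second family of function-space period-two orbits listed by Kalra et al. (their Appendix C.8), which is born at $(2\sqrt2-1)\eta_c$. It reverses the sign of the weights every two steps. The updates to the weak direction therefore cancel, and that direction is never learned.

The unbounded ratio is also not an artifact of width one.

**Result 4.** *There is a sequence of two-example datasets with $\kappa\to\infty$ for which $\eta_{\rm upper}\ge\frac34\sqrt\kappa\,\eta_c$ at every width $n\ge1$.*

Both results are proved in Appendix C.

## 6 Discussion

The relation $\eta_{\rm upper}=2\eta_c$ does not survive the addition of a second example. At width one, a finite threshold always exists, and its worst-case ratio to $\eta_c$ grows as $\kappa^{3/2}$. Result 2 also shows that asymptotic stability does not require the sharpness to come near $2/\eta$ at any step, even for a 2-layer linear network.

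Our analysis has several limitations. The lower bounds use constructed datasets and do not show that standard initializations reach the cycles. The constant $10^7$ is not optimized. For $n\ge2$ we prove only the lower bound of Result 4, and we leave open whether $\eta_{\rm upper}$ is then finite for every dataset.

## A Proof of Result 1

### A.1 Setup

Rescale so that $\eta=1$, $\sigma_{\min}=1$ and $\sigma_{\max}=\kappa$. Put $M=10^7$. By (2), the hypothesis gives $Y\ge M\kappa$. Writing $|\cdot|$ for the Euclidean norm, define
$$m=|w|,\qquad\beta=|b|,\qquad\omega=Y^2/\beta,\qquad R^2=m^2/\omega,\qquad\rho=100R.$$
From $Y^2=w\cdot b\le m\beta$ and $\beta\le\sqrt\kappa\,Y$, we get
$$M\sqrt\kappa\le\omega\le m\le Y\le\beta,\qquad m\le R^2\le\beta.\tag{4}$$

A prime denotes the value after one GD step. Let
$$\Delta=(\Delta u,\Delta v)=\theta'-\theta,\qquad N=|u|^2+v^2,\qquad D=|u|^2-v^2,\qquad Q=u^T\Sigma u.$$
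Then $N^2=D^2+4|vu|^2$, and (1) gives the standard identities
$$N'-N=|\Delta|^2-4v\,u\cdot e,\qquad D'-D=|\Delta u|^2-(\Delta v)^2.$$
Since $e=\Sigma(vu-w)$, we also have
$$|vu-w|\le|\Sigma^{1/2}(vu-w)|\le|e|.\tag{5}$$

### A.2 An increasing function in the outer region

Call a state *slow* if $|e|\le4$ and *fast* otherwise. We have $|\Delta|^2=v^2|e|^2+(u\cdot e)^2\ge2|e|\,|v\,u\cdot e|$, so
$$N'-N\ge\tfrac12|\Delta|^2\quad\text{at fast states.}\tag{6}$$
Let $\Phi(D)=\sqrt{D^2+4(m+4)^2}$. At slow states, (5) gives $m-4\le|vu|\le m+4$, and hence $N\le\Phi(D)$.

**Lemma A.1.** *Let $\theta$ be slow, with $|D|\ge1000R^2$. Then:*

*(a) $|D'|-|D|\ge\frac12|\Delta|^2-\frac18|\Delta'|^2$.*

*(b) If $\theta'$ is fast, then $\Phi(D')\le N'+\frac18|\Delta'|^2$.*

*Proof of (a).* **Case 1: $D<0$.** Here $v^2\ge1000m$ and $|u|\le|v|/500$. Thus $|v'|\ge|v|/2$ and $|\Delta|\le2|v||e|$. The vector
$$v'u'-vu=-(v^2I+uu^T)e+(v\,u\cdot e)e$$
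has norm at least $(v^2-4(m+4))|e|\ge v^2|e|/2$. Its image under $\Sigma$ is $e'-e$, so $|e'|\ge v^2|e|/4$. It follows that
$$|\Delta'|\ge|v'||e'|\ge v^2|\Delta|/16\ge6|\Delta|.$$
Since $|D'|-|D|\ge-|\Delta|^2$, this proves (a) in Case 1.

**Case 2: $D>0$.** Here $|u|^2\ge1000R^2$. By (5), we have $Y^2/2\le v^2Q\le2Y^2$. Consequently,
$$v^2\le\omega/500,\qquad Q\ge250\beta,\qquad|\Delta u|\le4|v|\le|u|/2.$$
Take the inner product of $e'-e=\Sigma(u\Delta v+v'\Delta u)$ with $u$. Using $u\cdot e=-\Delta v$, $u'\cdot e'=-\Delta v'$ and $v\Sigma u=e+b$, we obtain
$$(Q-1)\Delta v=-\Delta v'-\Delta u\cdot e'-\frac{v'}{v}\,\Delta u\cdot(e+b).\tag{7}$$
We claim that
$$|\Delta v|\le\tfrac16(|\Delta|+|\Delta'|).\tag{8}$$
This implies (a), because $D'-D=|\Delta|^2-2(\Delta v)^2\ge\frac89|\Delta|^2-\frac19|\Delta'|^2$.

*Case 2a: $|v'|\ge|v|/2$.* We have
$$|\Delta u||e'|\le8|\Delta'|,\qquad|v'/v||\Delta u|\le|\Delta u|+4|\Delta v|\le5|\Delta|,\qquad|e+b|\le2\beta.$$
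So (7) gives $(Q-1)|\Delta v|\le9|\Delta'|+10\beta|\Delta|$, which implies (8).

*Case 2b: $|v'|<|v|/2$.* Now $|v|/2\le|\Delta v|\le3|v|/2$, so (8) follows once we show
$$|\Delta'|\ge10|v|.\tag{9}$$
Suppose that (9) fails. Dividing (7) by $|v|$ gives $4|e'|\ge(Q-1)/2-10-4\beta$, so $|e'|\ge Q/10$. Next,
$$v\,u'\cdot b=Y^2+w\cdot e-v^2e\cdot b\ge0.9Y^2.$$
Since $\Delta v'=u'\cdot b-v'Q'$, it follows that
$$vv'Q'\ge0.9Y^2-10v^2\ge0.8Y^2\ge0.4v^2Q.$$
Finally, $Q'\le2Q+32\kappa v^2\le34Q^2/M$, because $Q\ge M$ and $\kappa v^2\le\beta^2/M$. Therefore
$$|\Delta'|\ge|v'||e'|\ge0.04\,|v|\,Q^2/Q'\ge M|v|/850>10|v|,$$
a contradiction.

*Proof of (b).* We may assume $|v'u'|<m+4$, since otherwise $\Phi(D')\le N'$. Then
$$\Phi(D')-N'\le\frac{2\left((m+4)^2-|v'u'|^2\right)}{N'}.\tag{10}$$
In Case 2b we have $N'\ge|u|^2/4$. So the right side of (10) is at most $8(m+4)^2/|u|^2\le9v^2$, and (9) gives the claim.

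In Cases 1 and 2a we have $v'^2N'\ge(m-4)^2/16\ge32m$. By (5) and $|e'|>4$, we also have $m+4-|v'u'|\le2|e'|$. So the right side of (10) is at most
$$16m|e'|/N'\le v'^2|e'|/2\le v'^2|e'|^2/8\le|\Delta'|^2/8.\qquad\square$$

Define
$$V=\begin{cases}\Phi(D)+\frac18|\Delta|^2&\text{at slow states,}\\[2pt] N+\frac14|\Delta|^2&\text{at fast states.}\end{cases}$$
Then $V\ge N$, and $V$ is bounded on bounded sets.

**Lemma A.2.** *If $V\ge\rho^2$, then $V'\ge V+\frac18|\Delta|^2$.*

*Proof.* At a fast state, this follows from $V'\ge N'$ and (6).

At a slow state, $|\Delta|^2\le16N$, so $V\le3\Phi(D)\le3(|D|+2m+8)$. Hence $|D|\ge1000R^2$, and Lemma A.1 applies. The function $\Phi$ is even and convex, and its slope at $|D|$ lies in $[\frac12,1]$. Part (a) therefore gives
$$\Phi(D')+\tfrac18|\Delta'|^2\ge\Phi(D)+\tfrac14|\Delta|^2=V+\tfrac18|\Delta|^2.$$
The left side equals $V'$ if $\theta'$ is slow. By part (b), it is at most $V'$ if $\theta'$ is fast. $\square$

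### A.3 Volume expansion in the inner region

The Jacobian of $F$ is
$$\mathcal J=\begin{pmatrix}I-v^2\Sigma&-h\\-h^T&1-Q\end{pmatrix},\qquad h=2v\Sigma u-b=v\Sigma u+e.$$

**Lemma A.3.** *Suppose $\kappa\nu^2\le\frac12$ and $\kappa\nu\ell\le\beta/4$. On the slab $\{|u|\le\ell,\ |v|\le\nu\}$, the map $F$ is injective and $|\det\mathcal J|\ge\frac15\beta^2\exp(-2d\kappa v^2)$.*

*Proof.* On the slab, $|h+b|\le\beta/2$. Consider any average of Jacobians over points of the slab. Its upper block lies between $I/2$ and $I$, its off-diagonal vector has norm at least $\beta/2$, and its corner entry is at most $1$. Its Schur complement is thus at most $1-\beta^2/4\le-\beta^2/5$, so it is invertible.

Since the slab is convex, $F$ is injective on it. The determinant bound follows from $1-x\ge\exp(-2x)$ on $[0,\frac12]$. $\square$

**Lemma A.4.** *The set $\mathcal C$ of points whose entire trajectory satisfies $N\le\rho^2$ has measure zero.*

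*Proof.* The set $\mathcal C$ is compact, and $F(\mathcal C)\subset\mathcal C$. On it, $|v||e|=|\Delta u|\le2\rho$. By (4), $\rho\le m/30$. Let $\mathfrak m$ be the measure with density $\varphi=\exp(dN/\rho^2)$. Split $\mathcal C$ into $\mathcal C_1$, where $|v|\le10$, and $\mathcal C_2$, where $|v|>10$.

**Near the saddles.** On $\mathcal C_1$, we improve a lower bound on $|e|$ in three steps, using (4), (5) and $|v|\le2\rho/|e|$.

1. We have $|vu|\le m/3$, so $|e|\ge m/2$.
2. Then $|v\Sigma^{1/2}u|\le4\sqrt\kappa\rho^2/m\le4\cdot10^4m/M\le Y/2$, so $|e|\ge Y/2$.
3. Then $|v\Sigma u|\le4\kappa\rho^2/Y\le4\cdot10^4\beta/M\le\beta/2$, so $|e|\ge\beta/2$.

Thus $\mathcal C_1$ lies in the slab with $\ell=\rho$ and $\nu=4\rho/\beta$. Lemma A.3 applies to this slab because $\kappa\rho^2\le\beta^2/1000$. By (6),
$$N'-N\ge v^2\beta^2/8\ge2\kappa v^2\rho^2.$$
Hence $\varphi'|\det\mathcal J|\ge\frac15\beta^2\varphi$, and a change of variables gives
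$$\mathfrak m(\mathcal C_1)\le5\beta^{-2}\,\mathfrak m(\mathcal C).$$

**Near the minima.** On $\mathcal C_2$ we have $|vu-w|\le\rho/5\le m/100$. We first show that $v'/v\le1.1$. Otherwise $\theta'\in\mathcal C_2$ as well, and
$$|u'|\le1.01m/|v'|<0.99m/|v|\le|u|.$$
This gives $u\cdot\Delta u<0$, whereas (1) gives $u\cdot\Delta u=v\Delta v>0$.

The Schur complement of $\mathcal J$ therefore satisfies
$$1-Q+h^T(v^2\Sigma-I)^{-1}h\ \ge\ 1-Q+h^T(v^2\Sigma)^{-1}h\ \ge\ 1-2\Delta v/v\ \ge\ 0.8.$$
So $|\det\mathcal J|\ge0.8\cdot99^d$. Also $\varphi'\ge3^{-d}\varphi$.

To count the preimages of $(u',v')$ in $\mathcal C_2$, substitute $u=(I-v^2\Sigma)^{-1}(u'-vb)$ into $v'=v-vQ+u\cdot b$, and multiply by $\det(I-v^2\Sigma)^2$. Since $u=O(1/v)$ at infinity, the result is a polynomial equation in $v$ of degree exactly $4d+1$. The area formula now gives
$$\mathfrak m(\mathcal C_2)\le\frac{4d+1}{0.8\cdot33^d}\,\mathfrak m(\mathcal C)\le\tfrac15\,\mathfrak m(\mathcal C).$$
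Adding the two bounds forces $\mathfrak m(\mathcal C)=0$. $\square$

### A.4 Completing the proof

The polynomial $\det\mathcal J$ is not identically zero, so preimages of null sets under $F$ are null.

A trajectory that starts outside $\mathcal C$ reaches $V\ge\rho^2$. By Lemma A.2, either $V_t\to\infty$, and then $|\theta_t|\to\infty$, or the trajectory is bounded and $\sum_t|\Delta_t|^2<\infty$. It remains to show that the second alternative is null.

In that alternative, $D_t$ converges, and the limit set is a connected set of fixed points. The fixed points are the minima $\{vu=w\}$ and the saddles $\{v=0,\ u\cdot b=0\}$. Only two minima share a given value of $D$. So either $v_t\to0$, or the trajectory converges to a minimum.

Suppose that $v_t\to0$. For each integer $\ell$, choose $\nu$ so small that Lemma A.3 applies and gives $|\det\mathcal J|\ge2$. The points that never leave this slab form a compact set. The map $F$ sends this set into itself while at least doubling its volume, so it is null. The trajectory eventually enters one of these countably many sets.

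For convergence to a minimum, we recall the standard argument (cf. Ahn et al., 2022). Since $\eta>\eta_c$, the symmetric Jacobian at a minimum has a nonzero expanding subspace. Let $\Pi$ be the orthogonal projection onto it. In a small ball around the minimum, the cone $|\Pi\zeta|\ge|\zeta-\Pi\zeta|$ is invariant for differences $\zeta$ of two trajectories, and $|\Pi\zeta|$ grows geometrically inside it.

Each translate of the expanding subspace therefore contains at most one point that never leaves the ball. By Fubini's theorem, these points form a null set. Countably many such balls cover the minima, which completes the proof. $\blacksquare$

## B Proof of Result 2

Let $\mu$ be the original learning rate. We rescale to $\eta=1$, $\Sigma=\mathrm{diag}(1,\sigma_1,\sigma_2)$ and $b=(\mu,b_1,b_2)$. With first-layer weights $(u,z_1,z_2)$, GD reads
$$\begin{aligned}u'&=u-(uv-\mu)v,\\ v'&=v-(uv-\mu)u-\textstyle\sum_jz_j(\sigma_jvz_j-b_j),\\ z_j'&=(1-\sigma_jv^2)z_j+b_jv.\end{aligned}\tag{11}$$
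All asymptotics are for $\mu\to\infty$, and implied constants depend only on $k$.

### B.1 The unstable cycle

For large $\mu$, the map $\phi$ has three inverse branches from $[-\sqrt{\mu+2},\sqrt{\mu+2}]$ into itself. We label them $-,0,+$. On the outer branches $s^2\in[\mu-1,\mu+2]$, and on the central branch $s=O(\mu^{-1/2})$.

Any composition of these branches has a fixed point. So there is a cycle $s_0,\dots,s_{k-1}$ with itinerary
$$0,\ \underbrace{+,\dots,+}_{k-4},\ 0,\ +,\ -.$$
Its period is exactly $k$, since the symbol $-$ occurs once. Call the times other than $0$ and $k-3$ *outer*. Let $a_{j,t}$ be the factors (3) at $s_t$, and put $\gamma_t=1-s_t^2/s_0^2$.

At outer times, $r_t=1-s_{t+1}/s_t$ tends to $0$, $1$ or $2$. In particular, $r_1\to0$ and $r_{k-2}\to2$. At the two central times, $s_t=s_{t+1}/(1+\mu-s_t^2)$. Hence $s_0^2\sim1/\mu$ and
$$\frac{s_{k-3}^2}{s_0^2}=\frac{\mu+r_{k-2}}{\mu+r_1}\left(1+O(\mu^{-2})\right)=1+\frac{2+o(1)}{\mu}.$$
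The leading terms are therefore as follows.

| time | $a_{1,t}$ | $a_{2,t}$ | $\gamma_t$ |
|---|---|---|---|
| $0$ | $\mu$ | $-\mu$ | $0$ |
| $k-3$ | $\mu$ | $-\mu$ | $-2/\mu$ |
| outer | $-2\mu$ | $1$, $2$ or $3$ | $-\mu^2$ |

For $1\le t\le k$, define
$$\Gamma(t)=\prod_{i=t}^{k-1}\gamma_i,\qquad G_j(t)=\prod_{i=t}^{k-1}\frac{\gamma_i}{a_{j,i}},\qquad G_j=G_j(1).$$
The time $k-3$ makes $G_1<0$. The number $k-2$ of outer times is odd, which makes $G_2<0$. The orders of magnitude are:

| | $t=k$ | $t=k-1$ | $t=k-2$ | $1\le t\le k-3$ |
|---|---|---|---|---|
| $\Gamma(t)$ | $1$ | $\mu^2$ | $\mu^4$ | $\mu^{2(k-t)-3}$ |
| $G_1(t)$ | $1$ | $\mu$ | $\mu^2$ | $\mu^{k-t-3}$ |
| $G_2(t)$ | $1$ | $\mu^2$ | $\mu^4$ | $\mu^{2(k-t)-4}$ |

Since $k\ge9$, we read off that, for $1\le t<k$,
$$\begin{gathered}\mu^5\lesssim|G_j|\lesssim|\Gamma(1)|,\qquad|\Gamma(t)|\gtrsim\mu^2,\qquad|G_j(t)|\gtrsim1,\\ |\Gamma(t)G_j(t)|\gtrsim\mu^3,\qquad|G_j(t+1)|\lesssim\min\left(|G_j|,\ \mu|\Gamma(t)|\right).\end{gathered}\tag{12}$$

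### B.2 Constructing the extra examples

We solve simultaneously for two sets of unknowns:

- a $k$-periodic sequence $(u_t,v_t)=(s_t,s_t)+\chi_t$, with $|\chi_t|\le\mu^{-2}$;
- a vector $\alpha=(\pi_1,g_1,g_2,\pi_2)$ in a small fixed closed ball around $\alpha_*=(-1,-1,-1,0)$.

All estimates below are uniform in $(\chi,\alpha)$. Define
$$\epsilon_j=\frac{\mu\pi_j}{G_j},\qquad H_j=\mu\sqrt{\frac{2g_j}{G_j}},\qquad\sigma_j=\frac{1-\epsilon_j}{v_0^2},\qquad z_{j,0}=\frac{H_j}{2\sigma_jv_0}.$$
The square root is real because $g_j$ and $G_j$ are both negative. By (12), we have $\epsilon_j=O(\mu^{-4})$, $H_j^2=O(\mu^{-3})$ and $\sigma_j\sim\mu$.

Let $\gamma_{j,t}=1-\sigma_jv_t^2$, so that $\gamma_{j,0}=\epsilon_j$. Since $v_t/s_t=1+O(\mu^{-3/2})$, we have $\gamma_{j,t}\sim\gamma_t$ for all $1\le t<k$, including $t=k-3$.

We now choose $b_j$ to make $z_j$ periodic. Define $W_{j,k}=0$ and $W_{j,t}=(v_t+W_{j,t+1})/\gamma_{j,t}$ for $1\le t<k$. Backward induction gives $W_{j,t}=O(\mu^{-3/2})$ at outer times and $W_{j,k-3}=O(\mu^{1/2})$. Set
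$$b_j=\frac{z_{j,0}}{v_0+W_{j,1}}\left(\prod_{i=1}^{k-1}\gamma_{j,i}^{-1}-\epsilon_j\right),\qquad z_{j,t}=z_{j,0}\prod_{i=t}^{k-1}\gamma_{j,i}^{-1}-b_jW_{j,t}\quad(1\le t\le k).$$
Then the last equation of (11) holds at every step, and $z_{j,k}=z_{j,0}$.

The Hessian entry that couples $z_j$ to $v$ is $h_{j,t}=2\sigma_jv_tz_{j,t}-b_j$. We have $z_{j,0}/v_0\sim H_j/2$, $|v_t/v_0|\lesssim\mu$ and $|\sigma_jv_tW_{j,t}|\lesssim\mu$. These give
$$|b_j|\lesssim\frac{\mu H_j}{|G_j|},\qquad h_{j,0}\sim H_j,\qquad|h_{j,t}|\lesssim H_j\left(\frac{\mu}{|\Gamma(t)|}+\frac{\mu^2}{|G_j|}\right)\quad(1\le t<k).\tag{13}$$
In particular, $b_j$ and all $h_{j,t}$ are $O(H_j)$. Since $\sigma_jv_t^2\gtrsim1$, it follows that at every step
$$z_j(\sigma_jvz_j-b_j)=\frac{h_j^2-b_j^2}{4\sigma_jv}=O(\mu^{-3}),\qquad\sigma_jz_j^2=\frac{(h_j+b_j)^2}{4\sigma_jv^2}=O(\mu^{-3}).\tag{14}$$

In the coordinates $(p_1,p_2)$, the first two equations of (11) take the form
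$$\chi_{t+1}-\mathrm{diag}(a_{1,t},a_{2,t})\chi_t=E_t(\chi,\alpha).\tag{15}$$
The term $E_t$ is continuous. It consists of a Taylor remainder of size $O(\sqrt\mu\,|\chi_t|^2)$ and the force bounded in (14), so $E_t=O(\mu^{-3})$.

Let $\mathcal L$ be the linear operator on periodic sequences on the left of (15). Every $|a_{j,t}|$ is at least $\frac12$, and both products over a period tend to infinity in modulus. Solving backward in time therefore gives $\|\mathcal L^{-1}\|=O(1)$. Thus (15) is equivalent to $\chi=\mathcal L^{-1}E(\chi,\alpha)$, whose right side is $o(\mu^{-2})$.

### B.3 The multipliers

Let $\mathcal M$ be the time-ordered product of the Jacobians of (11) at the $k$ points constructed above. We compute it in the coordinates $(p_1,\xi_1,p_2,\xi_2)$, where at time $t\in\{1,\dots,k\}$
$$\xi_j=-\frac{H_jG_j(t)}{\mu}\,\delta z_j,$$
and time $0$ is identified with time $k$. Write $S_t$ for the Jacobian of step $t$ in these coordinates. By (14) and the bound on $\chi$, its $(p_1,p_2)$ block is $\mathrm{diag}(a_{1,t},a_{2,t})+o(1)$.

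**The steps $1\le t<k$.** The diagonal entry for $\xi_j$ is $\gamma_{j,t}G_j(t+1)/G_j(t)\sim a_{j,t}$, and there is no direct coupling between $\xi_1$ and $\xi_2$. By (12) and (13), the entries from $\xi_j$ to $p_1,p_2$ have size
$$\frac{\mu|h_{j,t}|}{H_j|G_j(t)|}\lesssim\frac{\mu^2}{|\Gamma(t)G_j(t)|}+\frac{\mu^3}{|G_j|}\lesssim\mu^{-1}.$$
The entries from $p_1,p_2$ to $\xi_j$ have size
$$\frac{H_j|h_{j,t}G_j(t+1)|}{2\mu}\lesssim\mu H_j^2\lesssim\mu^{-2}.$$
Therefore
$$S_t=(I+o(1))\Lambda_t,\qquad\Lambda_t=\mathrm{diag}(a_{1,t},a_{1,t},a_{2,t},a_{2,t}).$$

**The step $t=0$.** Here $\delta z_j'=\epsilon_j\delta z_j-h_{j,0}(p_1+p_2)/2$. The definitions of $\epsilon_j$ and $H_j$ give
$$S_0=\mu\,(T+o(1)),\qquad T=\begin{pmatrix}1&1&0&1\\g_1&\pi_1&g_1&0\\0&1&-1&1\\g_2&0&g_2&\pi_2\end{pmatrix}.$$

**The characteristic polynomial.** Up to sign, its coefficients are the traces of the exterior powers $\wedge^i\mathcal M$, for $i=1,\dots,4$. Let $n_{i,t}$ be the product of the first $i$ diagonal entries of $\Lambda_t$, and define $\Psi_\mu(\chi,\alpha)\in\mathbb R^4$ by
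$$(\Psi_\mu)_i=\frac{\operatorname{tr}\wedge^i\mathcal M}{\mu^i\prod_{t=1}^{k-1}n_{i,t}}.$$

The matrix $\wedge^i\Lambda_t/n_{i,t}$ is diagonal, and its entries are nonnegative powers of $a_{2,t}/a_{1,t}$. This ratio tends to $0$ at outer times and to $-1$ at time $k-3$. For $i=1,2,3,4$, the power is zero exactly on the index sets
$$\{1\},\{2\};\qquad\{1,2\};\qquad\{1,2,3\},\{1,2,4\};\qquad\{1,2,3,4\}.$$
So each normalized factor $\wedge^iS_t/n_{i,t}$ converges, and their product tends to the coordinate projection onto these index sets.

Hence $(\Psi_\mu)_i$ converges uniformly to the sum of the corresponding principal minors of $T$. Evaluating these minors gives
$$\Psi_\mu\to\Psi(\alpha)=\big(1+\pi_1,\ \ \pi_1-g_1,\ \ -\pi_1(1+g_2)+\pi_2(\pi_1-g_1),\ \ -\pi_1\pi_2\big).$$
We have $\Psi(\alpha_*)=0$. The derivative $A$ of $\Psi$ at $\alpha_*$ is triangular with diagonal $(1,-1,1,1)$, so it is invertible.

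### B.4 Completing the proof

Choose the ball around $\alpha_*$ so small that $\alpha\mapsto\alpha-A^{-1}\Psi(\alpha)$ sends it into the concentric ball of half the radius. For large $\mu$, the continuous map
$$(\chi,\alpha)\mapsto\left(\mathcal L^{-1}E(\chi,\alpha),\ \ \alpha-A^{-1}\Psi_\mu(\chi,\alpha)\right)$$
then sends the compact convex set of unknowns into itself. By Brouwer's theorem, it has a fixed point. There (15) holds, so the constructed points form a GD cycle. Also $\Psi_\mu=0$, so all four multipliers vanish.

It remains to check the four listed properties.

(i) This follows from $\sigma_j\sim\mu$ and $b_j\to0$, on undoing the rescaling.

(ii) We have $\kappa\sim\mu$ and $Y\ge\mu$, so (2) gives the bound.

(iii) At outer times, the Hessian has the diagonal entry $\sigma_1v_t^2\sim\mu^2$. At central times, its Rayleigh quotient in the $p_2$ direction is $1-a_{2,t}+o(1)\sim\mu$.

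(iv) At outer times, the loss $\frac12(uv-\mu)^2+\sum_j(h_j-b_j)^2/(8\sigma_j)$ is $O(1)$. At the origin it is at least $\mu^2/2$. $\blacksquare$

## C Constructions with Two Examples

### C.1 Proof of Result 3

Take $\eta=1$ and $\mu=11/6$, and first set $1/\kappa=0$ in (1). With first-layer weights $(u,z)$, the map is
$$u'=u-(uv-\mu)v,\qquad v'=v-(uv-\mu)u+b_2z,\qquad z'=z+b_2v.$$

Let $s_0,s_1>0$ be given by $s_0^2=(13-2\sqrt{13})/6$ and $s_1^2=(13+2\sqrt{13})/6$. Direct substitution gives $\phi(s_0)=s_1$ and $\phi(s_1)=-s_0$. The factors (3) satisfy
$$a_{1,0}+a_{1,1}=-\tfrac{22}3,\qquad a_{1,0}a_{1,1}=\tfrac49,\qquad a_{2,0}+a_{2,1}=\tfrac83,\qquad a_{2,0}a_{2,1}=\tfrac13.$$

At $b_2=0$, the point $u=v=s_0$, $z=0$ is therefore a fixed point of $-F^2$, with multipliers $-\frac49,-\frac13,-1$. None of them equals $1$, so the fixed point continues smoothly in $b_2$. Since $F$ is odd, it generates a period-four cycle.

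We follow the simple eigenvalue $\Lambda$ of the Jacobian of $F^2$ that starts at $1$. Normalize its eigenvector by $\delta z_0=1$. Then $\Lambda=1+b_2(\delta v_0+\delta v_1)$, and $p_1,p_2$ are $O(b_2)$. Up to $O(b_2^2)$, each $p_j$ is the 2-periodic solution of $p_{j,t+1}=a_{j,t}p_{j,t}+b_2$. Hence
$$p_{j,0}+p_{j,1}=b_2\,\frac{2+a_{j,0}+a_{j,1}}{1-a_{j,0}a_{j,1}}+O(b_2^2).$$
The fraction equals $-48/5$ for $j=1$ and $7$ for $j=2$. Since $\delta v=(p_1+p_2)/2$, we obtain
$$\Lambda=1-\tfrac{13}{10}b_2^2+O(b_2^3).$$

So the cycle is attracting for some fixed small $b_2>0$. In a suitable norm, $F^4$ is then a contraction that maps a closed ball into its interior. This property persists for $(1/\kappa,\eta)$ near $(0,1)$, which gives $B$ and $J$. Finally, $\sigma_{\max}=1$ and $Y\ge b_2\sqrt\kappa$, so (2) gives the stated ratio. $\blacksquare$

### C.2 Proof of Result 4

**A cycle close to the origin.** Let $\mu\in[\frac32,\mu_*]$, where $\mu_*=\frac{3\sqrt3}2-1<2$. The map $\phi$ has the critical point $s_*=\sqrt{(1+\mu)/3}$. Let $c_i(\mu)>0$ be the $i$-th preimage of $s_*$ in $[0,s_*]$. It is continuous in $\mu$, and $c_i\le(3/5)^is_*$ because $\phi(s)\ge\frac53s$ on this interval.

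The value $\phi(\phi(s_*))$ is positive at $\mu=\frac32$ and zero at $\mu=\mu_*$. For every large $i$, it therefore equals $c_i(\mu)$ for some $\mu$ in between. For this $\mu$, the points $s_*$ and $c_i$ lie on a common cycle $(s_t)$ of positive numbers.

**Transverse contraction.** Along this cycle, $r_t<1$ and $\prod_t(1-r_t)=1$. The identity $2-r'=(2-r)(1+\mu r+r^2)$ gives $\prod_t(1+\mu r_t+r_t^2)=1$. Moreover,
$$1+\mu r+r^2=\tfrac{2+\mu}4(1+r)^2+\tfrac{2-\mu}4(1-r)^2.$$
The weighted AM–GM inequality, which is strict here for $r\ne0$, yields $|\prod_t(1+r_t)|<1$. This contraction is known (cf. Balasubramanian, 2026).

**The second example.** Take $\eta=1$, $\kappa=c_i^{-2}$, $\Sigma=\mathrm{diag}(1,\kappa)$ and $b=(\mu,0)$. If $u,z\in\mathbb R^n$ are the columns of $U$, the loss is $\frac12(u\cdot v-\mu)^2+\frac\kappa2(z\cdot v)^2$.

For every unit vector $\hat n$ and every $z\perp\hat n$, the point $u=v=s_*\hat n$ is periodic. These points form a manifold of dimension $2(n-1)$. At $z=0$, the linearization splits, with the following multipliers.

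| direction | $\delta v+\delta u$ | $\delta v-\delta u$ | $\delta z$ |
|---|---|---|---|
| along $\hat n$ | $\prod_ta_{1,t}=0$ | $\prod_t(1+r_t)$ | $\prod_t(1-\kappa s_t^2)=0$ |
| orthogonal to $\hat n$ | $\prod_t(1-r_t)=1$ | $\prod_t(1+r_t)$ | $1$ |

Exactly $2(n-1)$ multipliers equal $1$, and they are tangent to the manifold. The others lie inside the unit circle. In an adapted norm, the distance of a nearby point from the manifold therefore contracts geometrically. Its drift along the manifold in one period is at most a constant times that distance.

An open set of initializations thus has bounded trajectories. By (2), $\eta/\eta_c\ge\frac12\mu\sqrt\kappa\ge\frac34\sqrt\kappa$, and $\kappa\to\infty$ as $i\to\infty$. $\blacksquare$
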